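# The Approximability of Rule Lists and Voting Rule Sets in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When rules may not conflict, a smallest rule set is a smallest set cover and can be approximated within a logarithmic factor. This paper determines what happens when conflicts are settled by rule order or by a weighted vote, for data with two ordered attributes and two classes. On $N$ examples the best polynomial-time approximation ratio is $N^{1/3}$, up to factors $N^{\varepsilon}$, unless P = NP. For voting, the best ratio in terms of the optimum is $\mathrm{OPT}^{1/2}$ in the same sense, even when every point of the domain is classified. The same construction shows that rectangle rule lists and two-dimensional access control lists are NP-hard to approximate within $\mathrm{OPT}^{1/3-\varepsilon}$.

Key Words: Rule Induction, Decision Lists, Weighted Voting, Access Control Lists, Hardness of Approximation.

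## 1 Introduction

This paper studies how close an efficient algorithm can come to the smallest rule set that fits a training set. Andersen and Martinez (1995) proved the exact problem NP-complete by a transformation from set cover. They argued that the difficulty does not depend on how conflicts between rules are resolved, and suggested that a logarithmic ratio would be hard to beat. Their own example of conflict resolution is a weighted vote, while systems such as CN2 (Clark 1989) use an ordered list.

With an unbounded number of attributes, short lists and sparse votes are already known to be hard to approximate within logarithmic factors, under a quasi-polynomial hardness assumption (Hancock 1996; Amaldi 1998). We consider just two ordered attributes. Here a rule is a rectangle, all rules can be listed in polynomial time, and greedy set cover handles the conflict-free problem. Any further difficulty is caused by conflict resolution alone.

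The closest earlier work is that of Applegate, Calinescu, Johnson, Karloff, Ligett and Wang (2007). They studied shortest rule lists for a fully classified grid, as a model of picture compression and of access control lists in routers. They proved NP-hardness for rectangle rule lists. For both kinds of list they gave the approximation ratio $O(\min(n^{1/3},\mathrm{OPT}^{1/2}))$, where $n$ is the length of the input list. We know of no better ratio, and of no earlier result that excludes a constant ratio.

Our results are summarized below, with logarithmic factors omitted. The upper bound in the last row is that of Applegate et al.

| Problem | Achievable ratio | NP-hard ratio |
|---|---|---|
| Lists or votes, $N$ examples | $N^{1/3}$ and $\mathrm{OPT}^{1/2}$ | $N^{1/3-\varepsilon}$ and $\mathrm{OPT}^{1/2-\varepsilon}$ |
| Votes, fully classified grid | $\mathrm{OPT}^{1/2}$ | $\mathrm{OPT}^{1/2-\varepsilon}$ |
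| Lists and access control lists, fully classified grid | $n^{1/3}$ and $\mathrm{OPT}^{1/2}$ | $n^{1/4-\varepsilon}$ and $\mathrm{OPT}^{1/3-\varepsilon}$ |

The reductions are deterministic and do not use the PCP theorem.

Section 2 fixes the terminology. Section 3 gives the algorithm, then the hardness proof and its consequences. Section 4 concludes.

## 2 Terms and Definitions

We define examples and rules first, then the two generalization algorithms, and last a procedure for building lists.

**Definition 2.1** A *training set* $T$ consists of $N\ge2$ distinct points of $\mathbb Z^2$, called examples, each classified as positive or negative. It is *complete* if its points form a full rectangular grid.

**Definition 2.2** A *rule* consists of a class and a rectangle, that is, a product of two integer intervals. It *matches* the points of its rectangle.

**Definition 2.3** A *rule list* is a sequence of rules. It is *consistent* with $T$ if every example is matched, and the first matching rule has the class of the example. The least length of a consistent list is $L(T)$.

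**Definition 2.4** A *voting rule set* is a set of rules, each with a positive real strength. Its *score* at a point is the total strength of the matching positive rules minus that of the matching negative rules. It is *consistent* with $T$ if the score is positive at every positive example and negative at every negative example. The least size of a consistent voting rule set is $V(T)$.

Giving the $i$th rule of a list the strength $2^{-i}$ shows that $V(T)\le L(T)\le N$.

**Definition 2.5** A *peeling step* chooses a rectangle whose remaining examples all have one class, and deletes those examples. A *peeling* is a sequence of steps that deletes every example.

The rectangles of a peeling, taken in order, form a consistent list. A valid sequence of steps stays valid if some examples have been deleted beforehand. This view of lists is also used by Applegate et al.

## 3 On the Complexity of Approximating Rule Sets with Conflicts

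We study the following two problems.

MINIMUM RULE LIST (MIN RL)
INSTANCE: A training set $T$.
THE PROBLEM: Find a consistent rule list of length $L(T)$.

MINIMUM VOTING RULE SET (MIN VRS)
INSTANCE: A training set $T$.
THE PROBLEM: Find a consistent voting rule set of size $V(T)$.

### 3.1 An Approximation Algorithm

Like Applegate et al., we build on the case in which every rule is a strip. We must also handle unclassified points and compete against the best vote. Replacing coordinates by their ranks, we may assume that $T$ lies in an $N\times N$ grid.

For a rectangle $Q$, consider real functions $\rho$ on its rows and $\kappa$ on its columns such that $\rho(\text{row})-\kappa(\text{column})$ has the correct strict sign at every example in $Q$. A *jump* is a pair of consecutive rows, or consecutive columns, with different values. Let $J(Q)$ be the least possible number of jumps, or $\infty$ if there are no such functions.

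We use the following result (Even 1998). Given a directed graph with arc costs and $N$ marked arcs, one can find in polynomial time an arc set that meets every directed cycle through a marked arc, and whose cost is within a factor $O(\log^2N)$ of the minimum.

**Lemma 1** *In polynomial time one can decide whether $J(Q)$ is finite. If it is, one can find a list of $O((J(Q)+1)\log^2N)$ rules, all contained in $Q$, that is consistent with the examples in $Q$.*

*Proof.* Take one vertex for each row and column of $Q$. Join consecutive rows, and consecutive columns, by arcs of cost 1 in both directions. For each example add a marked arc of prohibitive cost. It runs from the row to the column if the example is positive, and the other way if it is negative. Then $J(Q)$ is finite exactly when the marked arcs form no cycle.

Given optimal $\rho$ and $\kappa$, delete the $2J(Q)$ arcs at the jumps. The values do not increase along any remaining arc, and they decrease strictly along marked arcs. So no cycle through a marked arc survives. The cited algorithm therefore finds $O(J(Q)\log^2N)$ unmarked arcs whose deletion has this effect.

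Delete those arcs and their reverses. The rows and columns now fall into $O((J(Q)+1)\log^2N)$ strongly connected runs. Contracting the runs leaves an acyclic graph. List the runs in topological order, making each run of rows a positive rule and each run of columns a negative rule. The first rule to match an example is the tail of its marked arc, and this rule has the correct class. ∎

**Theorem 1** *A polynomial-time algorithm finds a consistent rule list of length $O(\min(N,\,V(T)^{3/2}\log^2N))$. Hence MIN RL and MIN VRS can both be approximated within $O(\min(N^{1/3},\mathrm{OPT}^{1/2})\log^2N)$.*

*Proof.* Apply Lemma 1 to each of the $O(N^4)$ subrectangles of the grid. Consider the partitions obtained by repeatedly cutting a rectangle in two. Dynamic programming finds the one whose lists have the least total length. Concatenate those lists, or use one rule per example if that is shorter.

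To bound the length, take an optimal vote with $k=V(T)$ rules, and draw their boundaries at half-integer coordinates. There are at most $4k$ corners. Build a k-d tree on them (Bentley 1975): cut cells alternately vertically and horizontally, each time through a median of the corners interior to the cell.

Let $i$ be least with $4^i>4k$. After $2i$ levels no cell has an interior corner. There are at most $4^i=O(k)$ cells, and an axis-parallel line meets the interiors of at most $2^i=O(\sqrt k)$ of them.

A rule that meets a cell $Q$ spans its full width or its full height. So the score on $Q$ has the form $\rho-\kappa$, and $J(Q)$ is at most the number of rule sides that cross the interior of $Q$. It follows that
$$\sum_Q (J(Q)+1)\le 4k\cdot2^i+4^i=O(k^{3/2}).$$

The ratios follow from $V(T)\le L(T)$ and $\min(N/k,\sqrt k)\le N^{1/3}$. ∎

### 3.2 Hardness of Approximation

The reduction is from 3SAT and has three stages.

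1. A formula becomes a monotone circuit that accepts a small set of inputs only if the formula is satisfiable.
2. Copies of the circuit are nested to form a cyclic network, with small weights on the deep copies.
3. The network is drawn as a tile, and the training set is a large array of identical tiles.

A rule that runs along a whole row or column of the array serves many tiles at once. The main cost is therefore the number of rules with a corner in a typical tile. The nesting makes the gap in this number almost as large as the side of the tile, which is what is needed to match Theorem 1.

#### 3.2.1 The Circuit

We identify an input to a monotone circuit with the set of its variables that equal 1. Finding a small accepted set is the minimum monotone satisfying assignment problem (Alekhnovich 2001; Dinur 2004). We prove the version that we need. The encoding of witnesses by neighborhoods in an expanding graph follows Umans (1999). Perfect hashing inside monotone circuits was used by Marx (2013).

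We use the following case of Theorem 1.3 of Guruswami, Umans and Vadhan (2009). Fix $\gamma>0$. For all $2\le g\le U$ there is a bipartite graph with $U$ left vertices, left degree $D=O((\log U\log g)^{1+1/\gamma})$, and at most $D^2g^{1+\gamma}$ right vertices, in which every set of $g$ left vertices has at least $Dg/2\ge g$ neighbors. A specified neighbor of a left vertex can be computed in time polynomial in $\log U$.

**Lemma 2** *Fix $0<\alpha<1$. A 3CNF formula $\varphi$ can be mapped in polynomial time to integers $a,g$ and a monotone circuit $C$ with $m$ inputs, where $g\ge|\varphi|$, $a\le g^\alpha$ and $g\le m\le g^{1+\alpha}$, such that:*

1. *If $\varphi$ is satisfiable, then $C$ accepts some set of at most $a$ inputs.*
2. *If $\varphi$ is unsatisfiable, then $C$ accepts no set of fewer than $g$ inputs.*

*Proof.* Add unused variables so that their number $d$ is large and at least the original size of $\varphi$. Let $g$ be a sufficiently large constant power of $d$. Take the graph above with $\gamma=\alpha/2$, and let its left vertices be the nonempty binary strings of length at most $d$. Its $m$ right vertices are the inputs of $C$. Write $\Gamma(z)$ for the neighborhood of $z$, and put $a=dD$. The stated inequalities then hold.

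Say that a string *survives* an input set $S$ if $\Gamma(z)\subseteq S$ for each of its nonempty prefixes $z$. We build a circuit that decides, whenever $|S|<g$, whether some satisfying assignment survives $S$. By expansion, such a set has fewer than $g$ survivors of each length.

Choose a prime $q$ with $dg^2<q\le2dg^2$. For $p\in\mathbb F_q$ let $h_p(z)=\sum_jz_jp^{j-1}$. Two distinct strings of equal length collide for fewer than $d$ values of $p$. So for each length some $h_p$ is injective on the survivors of that length.

For a set $Z$ of strings of length $i$, its *register* $[Z]$ consists of $2i+1$ bits. One bit says that $Z$ is nonempty. For each position $j$ and bit $b$, another says that some $z\in Z$ has $z_j=b$.

Let $P(z,S)$ be computed by a circuit with no negation on any path from an input of $S$. Push the negations down to the bits of $z$, replace the literals by register bits, and conjoin the nonemptiness bit. This gives a monotone circuit $\widehat P$ with
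$$\widehat P([Z],S)\ \ge\ \bigvee_{z\in Z}P(z,S),$$
and equality holds when $|Z|\le1$.

Let $Z^i_{p,y}$ be the set of survivors $z$ of length $i$ with $h_p(z)=y$. Then
$$\bigwedge_{p}\ \bigvee_{y}\ \widehat P([Z^i_{p,y}],S)\ =\bigvee_{\substack{z\text{ survives }S\\|z|=i}}P(z,S).\tag{1}$$
Indeed, every term of the conjunction is at least the right side, and the term for an injective $h_p$ equals it.

The registers for $i=0$ are constants. Each bit of $[Z^{i+1}_{p,y}]$ asks whether there are a survivor $z$ of length $i$ and a bit $b$ with $\Gamma(zb)\subseteq S$ and $h_p(zb)=y$, possibly with one prescribed bit of $zb$. The first condition can be written
$$\bigwedge_x\big(x\notin\Gamma(zb)\ \vee\ x\in S\big),$$
which negates no input of $S$. So (1) computes the registers of length $i+1$ from those of length $i$ by a monotone circuit of polynomial size. A last use of (1) tests whether a survivor of length $d$ satisfies $\varphi$.

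A satisfying assignment survives the union of the neighborhoods of its prefixes, which has at most $a<g$ elements. This proves both properties. Finally, take the OR of the circuit with the AND of all $m$ inputs, and eliminate constants and unused gates. Both properties are preserved, and now every input is used. ∎

#### 3.2.2 The Network

A *network* is a directed graph whose vertices are *gates* and whose arcs are *wires*. Gates and wires together are its *elements*. An AND gate has one or two incoming wires and one or two outgoing wires. An OR gate has two incoming wires and one outgoing wire, and all of its neighbors are AND gates.

Given a set of *bought* elements, the *live* elements are those derived by the following rules. All others are *dead*.

- A bought element is live.
- A wire that leaves a live gate is live.
- An AND gate is live if all its incoming wires are live.
- An OR gate is live if some incoming wire is live.

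From $C$ we make an acyclic *template* with $m$ slots, numbered $0,\dots,m-1$. It starts at an *entry* gate, from which a binary tree sends one wire into each slot. One wire leaves each slot and serves as the corresponding input of a copy of $C$. The output of $C$ goes to an *exit* gate. The entry, the exit and the tree consist of one-input AND gates. After reducing $C$ to fan-in two, further one-input AND gates provide its fan-out and surround its OR gates. Let $s$ be the number of elements of the template. It is polynomial in $g$.

Fix a constant $t\ge1$. Let $\mathcal N_0$ be a single AND gate, which is both entry and exit and has *level* 0. For $1\le j\le t$, obtain $\mathcal N_j$ by placing a copy of $\mathcal N_{j-1}$ in each slot of the template. The wire into a slot ends at the entry of that copy, and the wire out of the slot starts at its exit. The new elements have level $j$.

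The final network is $\mathcal N_t$ together with a *closing wire*, of level $t$, from its exit to its entry. An element of level $j$ has *weight* $g^j$. Put
$$K=g^t,\qquad c=(t+1)s.$$
There are $m^{t-j}$ copies of $\mathcal N_j$, and $g\le m$. So the total weight $\Omega$ satisfies
$$\Omega\le c\,m^t.\tag{2}$$

**Lemma 3** *The network has the following properties.*

1. *If $\varphi$ is satisfiable, then buying at most $a^t$ gates of level 0 makes the closing wire live, by a derivation that involves at most $ca^t$ elements.*
2. *If $\varphi$ is unsatisfiable, then buying elements of total weight less than $K$ leaves the closing wire dead.*

*Proof.* For the first property, take an accepted set $S$ with $|S|\le a$. Buy the gates of level 0 that are reached by choosing a slot in $S$ at every level. By induction on $j$, the exit of each of the at most $a^{t-j}$ copies of $\mathcal N_j$ reached in this way becomes live. Only their templates, the bought gates and the closing wire are needed.

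For the second, consider any stage of a derivation. We claim that if the exit of a copy of $\mathcal N_j$ has been derived, and the wire entering that copy has not, then weight at least $g^j$ was bought inside the copy.

This is clear if $j=0$, or if an element of level $j$ in the copy was bought. Otherwise none of the wires into its slots has been derived, and $C$ accepts the set of slots whose exits have been derived. There are at least $g$ such slots, and by induction each contains bought weight at least $g^{j-1}$. This proves the claim.

The closing wire has weight $K$, so it was not bought. If it were ever derived, the claim applied just before that step would give bought weight at least $K$. ∎

Two elements have the same *type* if they have the same level and the same position in the template. The gates of level 0 form one type, and so does the closing wire. There are at most $c$ types.

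Apart from the closing wire, the types have a topological order. First come the entry trees of levels $t$ down to 1, then level 0, and then the remaining parts of the templates of levels 1 up to $t$.

#### 3.2.3 Proof of NP-Hardness

Let $W$ be a positive integer. We draw the network as a *tile* in which an element of weight $w$ has $Ww$ copies, numbered from 0.

A copy of a gate occupies three consecutive rows, named 1, 2, 3. A copy of a wire occupies two consecutive columns, named $u,v$. The copies of one element are consecutive, and so are the elements of one type. The tile has at most $3W\Omega$ rows and columns in all.

Each end of a wire determines a $3\times2$ *block* of examples, given by a word in Figure 1. The example in a given row and column is positive if the name of the row precedes the name of the column in the word. Otherwise it is negative.

| End of wire | Word |
|---|---|
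| entering an AND gate | $u\,1\,2\,3\,v$ |
| first wire leaving an AND gate | $1\,u\,v\,2\,3$ |
| second wire leaving an AND gate | $1\,2\,u\,v\,3$ |
| first wire entering an OR gate | $u\,1\,2\,v\,3$ |
| second wire entering an OR gate | $1\,u\,2\,3\,v$ |
| leaving an OR gate | $1\,u\,2\,v\,3$ |

Figure 1. The six blocks.

For an incident gate and wire, their *region* is the rectangle formed by all rows of the gate and all columns of the wire. We use two versions of the tile.

- The *dense tile* repeats the block throughout each region, at every pair of copies. It has no examples outside the regions.
- The *sparse tile* keeps only some of these blocks. For $\theta\in[0,1)$, call copy number $\lfloor\theta Ww\rfloor$ the *$\theta$-copy* of an element of weight $w$. A block is kept if, for some $\theta$, it lies at the $\theta$-copies of both its gate and its wire.

The weight of a wire is a multiple of the weight of each incident gate. So the sparse tile has two blocks for each copy of a wire, and at most $12W\Omega$ examples.

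The *array* of a tile consists of $K\times K$ adjacent translates of it.

**Lemma 4** *The dense tile has a peeling in which all but $X$ steps delete a whole row or column, where:*

1. *$X\le(2gW+4c)a^t+2c$ if $\varphi$ is satisfiable.*
2. *$X\le2KW+2c$ for every $\varphi$, and this peeling can be found in polynomial time.*

*Such a peeling gives a consistent list for the array with at most $3KW\Omega+K^2X$ rules.*

*Proof.* We describe how to *activate* an element, treating all its copies alike. Each activation uses only the earlier activations required by the corresponding rule for liveness. An activated wire will have lost all its columns $u$ or all its columns $v$.

*An AND gate.* In each incoming region only columns $u$ or only columns $v$ remain, so one step deletes the region. The remaining examples in rows 1 are now positive, and those in rows 3 are negative. Delete these rows. Each outgoing region retains only rows 2 and has one class, so one step deletes it. At most four steps were not whole rows, and all examples of the gate are gone.

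*A wire leaving an AND gate.* Only the region at its head remains. If it is the second wire entering an OR gate, delete its columns $v$, which are positive. Otherwise delete its columns $u$, which are negative.

*An OR gate.* If its first incoming wire is activated, the remaining examples in rows 1 are positive, and we delete these rows. If its second incoming wire is activated, the remaining examples in rows 3 are negative, and we may delete those rows instead.

*A wire leaving an OR gate.* This wire enters an AND gate. If rows 1 of the OR gate are gone, columns $u$ are negative in both regions, and we delete them. If rows 3 are gone, columns $v$ are positive in both regions, and we delete those.

We can also *buy* a one-input AND gate. Delete its incoming region one column at a time, which is valid because each such column has one class, and then activate the gate. If the incoming wire has weight $w$, this takes $2Ww$ further steps.

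Suppose that $\varphi$ is satisfiable. Follow the derivation of Lemma 3. The wires into the bought gates have weight $g$, so we activate the closing wire using at most $(2gW+4c)a^t$ steps that are not whole rows or columns. One more step deletes the region at its head. For arbitrary $\varphi$, that region can instead be deleted column by column in $2KW$ steps.

It remains to peel a tile from which this one region has been deleted. Activate the types in topological order, treating all elements of a type together and using the first incoming wire at OR gates.

The rows of a gate type and the columns of a wire type span a rectangle. All regions in it have the same word and have undergone the same deletions, and it contains no other examples. So the region deletions for this pair of types can be done in a single step. This takes at most two steps per wire type, and at most $2c$ in all, counting the step at the head of the closing wire.

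Afterwards examples remain only at OR gates. Both incoming wires of these gates have been activated, so we can delete their rows 3. Only rows 2 are then left, every column has one class, and we delete the columns. Any deletions made earlier leave all these steps valid.

Finally, carry out the peeling in all tiles of the array in parallel. Each row or column of the tile is deleted at most once and gives $K$ rules across the array. Each other step gives $K^2$ rules. ∎

**Lemma 5** *If $\varphi$ is unsatisfiable, then every training set $T$ that contains the array of the sparse tile has $V(T)\ge WK^3/16$.*

*Proof.* Suppose that a consistent vote has $k<WK^3/16$ rules. Call a rule *local* to a tile if it meets the tile but spans neither its full width nor its full height. Such a rule has a corner in the tile. Hence some tile has at most $4k/K^2$ local rules. We work in this tile.

The other rules contribute a score of the form $\rho(\text{row})-\kappa(\text{column})$. Call a copy of an element *cut* if the line through a side of a local rule separates two of its rows, or its two columns. At most $16k/K^2<WK$ copies are cut.

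Choose $\theta$ uniformly from $[0,1)$, and buy every element whose $\theta$-copy is cut. A cut copy of an element of weight $w$ is chosen with probability $1/(Ww)$, so it contributes $1/W$ to the expected bought weight. We can therefore fix $\theta$ so that the bought weight is less than $K$. By Lemma 3 the closing wire is dead, and so is the gate that it leaves.

From now on consider only $\theta$-copies. Write $\rho_1,\rho_2,\rho_3$ for the values of $\rho$ on the rows of a gate. For a wire $e$ with columns $u,v$, put $\Delta_e=\kappa(u)-\kappa(v)$.

A dead wire $e$ is uncut, so the local rules contribute equally to its two columns in any row. In the block at its head, row 2 is negative in column $u$ and positive in column $v$. Thus
$$\Delta_e>0\quad\text{for every dead wire }e.\tag{3}$$

If a gate and an incident wire are both dead, the local rules contribute a constant on their block. This constant cancels when we compare the score of a positive example with that of a negative one. Figure 1 then gives the following inequalities.

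| End of wire $e$ | Inequality |
|---|---|
| entering an AND gate | $\rho_i-\rho_j<\Delta_e$ for all $i,j$ |
| first wire leaving an AND gate | $\Delta_e<\rho_1-\rho_2$ |
| second wire leaving an AND gate | $\Delta_e<\rho_2-\rho_3$ |
| first wire entering an OR gate | $\rho_1-\rho_2<\Delta_e$ |
| second wire entering an OR gate | $\rho_2-\rho_3<\Delta_e$ |
| leaving an OR gate | $\Delta_e<\rho_1-\rho_3$ |

A dead AND gate has at least one dead incoming wire, and a dead OR gate has two. With (3), the table shows that every dead gate $G$ satisfies
$$\sum_{\text{dead }e\text{ leaving }G}\Delta_e\ <\sum_{\text{dead }e\text{ entering }G}\Delta_e.\tag{4}$$

Sum (4) over the dead gates, of which there is at least one. Every dead wire leaves a dead gate, so it appears exactly once on the left. It appears at most once on the right. This contradicts (3). ∎

**Theorem 2** *For every $\varepsilon>0$, each of the following distinctions is NP-hard, given a training set $T$ and an integer $K$.*

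1. *Between $L(T)\le K^{2+\varepsilon}$ and $V(T)\ge K^3/16$, when $N\le K^{3+\varepsilon}$.*
2. *Between $V(T)\le K^{2+\varepsilon}$ and $V(T)\ge K^3/16$, when $T$ is complete.*
3. *Between $L(T)\le K^{3+\varepsilon}$ and $V(T)\ge K^4/16$, when $T$ is complete and comes with a consistent list of length at most $K^{4+\varepsilon}$.*

*Here $\varepsilon<1$ is understood, and $K$ may be required to exceed any constant.*

*Proof.* Take $\alpha=\varepsilon/4$ in Lemma 2. Since $s$ is polynomial in $g$, we can choose the constant $t$ so that $g\le s\le K^{\varepsilon/8}$. With (2), this gives
$$c=O(K^{\varepsilon/8}),\qquad a^t\le K^{\varepsilon/4},\qquad \Omega=O(K^{1+3\varepsilon/8}).\tag{5}$$
The number $K$ is polynomial in $|\varphi|$, so all the arrays below can be built in polynomial time. We assume that $K$ is large enough to absorb constant factors. In each part, Lemma 5 gives the lower bound for unsatisfiable $\varphi$.

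*Part 1.* Use the array of the sparse tile with $W=1$. It has at most $12\Omega K^2\le K^{3+\varepsilon}$ examples. If $\varphi$ is satisfiable, Lemma 4 and (5) give
$$L(T)\le3K\Omega+K^2\big((2g+4c)a^t+2c\big)\le K^{2+\varepsilon}.$$

For the other two parts we must classify the points outside the regions. An element of level $j$ is reached through a sequence of slots $x_t,\dots,x_{j+1}$. Give it the *address* $\sum_{i>j}x_im^i$. Elements of one type have distinct addresses, and we lay them out in order of address.

Suppose that wires of a given type are incident with gates of a given type. Then the address of the gate minus that of the incident wire is a constant $\delta$, depending only on the two types. It is 0 if their levels agree, and $xm^j$ if the wire has level $j$ and is attached to slot $x$. For all other pairs of types put $\delta=1/2$. On the tile define
$$h=(\text{address of the row's gate})-(\text{address of the column's wire})-\delta.$$
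Then $h$ vanishes exactly on the regions, and $|h|\ge1/2$ elsewhere. The *full tile* is the dense tile with every other point classified by the sign of $h$. Its array is complete.

*Part 2.* Use the array of the full tile with $W=1$, and suppose that $\varphi$ is satisfiable. Convert the list of Lemma 4 into a vote with score $F$. For a large enough number $B$, the score $F+Bh$ is consistent with the whole array.

On the array, $h$ is a weighted sum of one strip per row, one strip per column, and at most $c^2$ rectangles per tile. So we have added at most $3K\Omega+K^2c^2$ rules. By (5) the total is at most $K^{2+\varepsilon}$.

*Part 3.* Use the array of the full tile with $W=K$. In the rows of one gate, $h$ is monotone across the columns of each wire type. Hence the points of these rows that lie outside the regions split into at most $2c$ rectangles, each of one class. There are at most $\Omega$ gates, so $2c\Omega$ peeling steps reduce the full tile to the dense tile.

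If $\varphi$ is satisfiable, Lemma 4 and (5) now give
$$L(T)\le3K^2\Omega+K^2\big(2c\Omega+(2gK+4c)a^t+2c\big)\le K^{3+\varepsilon}.$$
For every $\varphi$, the second part of Lemma 4 supplies a list of length at most
$$3K^2\Omega+K^2(2c\Omega+2K^2+2c)\le K^{4+\varepsilon}.\qquad∎$$

#### 3.2.4 Discussion of the Hardness Results

Theorem 2 gives the hardness column of the table in Section 1. Fix $\eta>0$, and take $\varepsilon$ small enough in terms of $\eta$.

On satisfiable instances of Part 1, a ratio of $N^{1/3-\eta}$ or $\mathrm{OPT}^{1/2-\eta}$ would produce fewer than $K^3/16$ rules. On unsatisfiable instances no such solution exists. Part 2 excludes the ratio $\mathrm{OPT}^{1/2-\eta}$ in the same way. Part 3 excludes $\mathrm{OPT}^{1/3-\eta}$ and $n^{1/4-\eta}$, where $n$ is the length of the supplied list.

In Parts 1 and 3 the small solution is a list, while the lower bound holds against all votes. These parts therefore apply to any generalization algorithm that can simulate a list, and can be simulated by a vote, with a constant factor in size. Sums of regression trees, measured by their total number of leaves, are one example. Each leaf is a weighted rule, and each weighted rule is a tree with at most five leaves.

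The hardness also holds when rules and strengths must be chosen from a given pool, as in the formulation of Andersen and Martinez. Take all rectangles, both classes, and the strengths $2^{-i}$ for $1\le i\le N$. This pool has polynomial size and contains the vote obtained from any shortest list.

In a two-dimensional *access control list*, the grid has side $2^b$, and each interval must consist of the numbers with a given binary prefix. Enlarge the grid of Part 3 to such a size by repeating its last row and column. This changes neither $L$ nor $V$, and $b=O(\log K)$.

Every interval is a union of at most $2b$ prefix intervals. So every list becomes an access control list at the cost of a factor $O(\log^2K)$, which can be absorbed into $K^\varepsilon$. The lower bound holds for arbitrary rectangles and hence for prefix rules. Thus Part 3 applies to access control lists as well. A free default class changes these optima by at most one.

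## 4 Conclusion

With two ordered attributes, the cost of approximating a minimum rule set depends sharply on whether rules may conflict. Without conflicts a logarithmic ratio is available. With ordering or voting the optimal exponent is exactly $1/3$ in the number of examples and exactly $1/2$ in the optimum, unless P = NP. A learner that is promised a consistent list of $k$ rules can efficiently find one with about $k^{3/2}$ rules. It cannot guarantee $k^{3/2-\varepsilon}$ rules, even if it may assign them arbitrary real strengths.

One exponent is left open. For lists on a complete grid, including access control lists, we have ruled out constant and polylogarithmic ratios and shown that the best exponent of OPT lies between $1/3$ and $1/2$. We have not determined its value.
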